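# A Short Proof of the Regret Bound of MQL-UCB for Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, He and Gu (2024) showed that their algorithm MQL-UCB attains a variance-dependent, nearly optimal regret in reinforcement learning (RL) with general function approximation. It uses Markov policies and $O(dH)$ policy switches, where $d$ is the generalized eluder dimension and $H$ is the horizon. We give a short, self-contained proof of this theorem, including its lower-order term. The proof (1) centers each sample at the value function in use when the sample was drawn, (2) bounds all value gaps by one auxiliary value function, and (3) derives every concentration bound from $e^x\le 1+x+x^2$. It covers a range of parameters, the smallest of which improve the lower-order term. We also correct two details of the printed algorithm and explain why the corrections are needed.

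## 1 Introduction

When the state space is large, an RL agent has to generalize through a function class. For linear Markov decision processes (MDPs) (Jin et al., 2020), the optimal regret was reached by He et al. (2023) and Agarwal et al. (2023) through variance-weighted regression. The latter work also treats nonlinear classes, using non-Markov policies. Zhao, He and Gu (2024), hereafter ZHG, obtained the same leading term for nonlinear classes with Markov policies and few switches. Their bound also adapts to the variance of the environment.

Their analysis takes twenty lemmas and eight high-probability events. It builds coarse confidence sets, compares the estimated variance with that of the optimal value function $V^*$, builds sharp confidence sets, and then solves three self-bounding inequalities. For linear MDPs, Zhao et al. (2026) recently removed the coarse stage. They keep the comparison with $V^*$ and the self-bounding martingale arguments for two value gaps. This leads to the following question.

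> *How much of this machinery does the guarantee of MQL-UCB require?*

We prove the guarantee from five lemmas, without importing any result. Like Zhao et al. (2026), we treat all three regressions on one event by a double induction. The further savings are these.

- **A predictable reference.** We center sample $i$ at the value estimate of episode $i$, and clip each element of the value net to that episode's confidence interval. The resulting variance bounds are the two quantities that the algorithm estimates. Thus $V^*$ does not occur in the concentration argument, and its variance is never estimated.
- **One value function for all gaps.** The expected future uncertainty under the current policy bounds the regret, the width of the confidence interval, and the excess variance. This replaces both martingale recursions.
- **One quadratic inequality.** A single application of Cauchy–Schwarz closes the argument, with no case analysis on the weights.

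**Table 1.** Structure of the analyses.

| | ZHG | Zhao et al. (2026) | This paper |
|---|---|---|---|
| Function class | general | linear | general |
| Coarse confidence sets | yes | no | no |
| Variance comparison with $V^*$ | yes | yes | no |
| Gaps treated by self-bounding Freedman arguments | two | two | none |

**Notation.** We write $[n]=\{1,\dots,n\}$. Inequalities between functions are pointwise. The symbol $O(\cdot)$ hides factors depending only on the constants $L$ and $C$ of Section 2. The symbol $\tilde O(\cdot)$ also hides logarithmic factors, including $\log(1/\delta)$, but not log-covering numbers. As usual, functions are measurable and the extrema in the algorithm are attained.

## 2 Preliminaries

### 2.1 Time-Inhomogeneous Episodic MDP

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, kernels $\mathbb P_h$, and deterministic rewards $r_h\ge0$ whose sum along any trajectory is at most $1$. For $z=(s,a)$ and $s'\sim\mathbb P_h(\cdot\mid z)$, let $[\mathbb P_hV](z)$ and $[\mathbb V_hV](z)$ be the mean and variance of $V(s')$. Define

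$$\mathcal T_h^pV(z)=\mathbb E\big[(r_h(z)+V(s'))^p\big],\qquad p\in\{1,2\},\qquad \mathcal T_h=\mathcal T_h^1 .$$

The value functions $V_h^\pi$, $V_h^*$ and $Q_h^*=\mathcal T_hV_{h+1}^*$ take values in $[0,1]$. All true and estimated value functions vanish at stage $H+1$.

In episode $k$, the environment picks $s_1^k$, possibly adaptively. The agent follows a policy $\pi^k$ and visits the pairs $z_h^k=(s_h^k,a_h^k)$. We set

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k),\qquad \mathrm{Var}_K=\sum_{k=1}^K\sum_{h=1}^H[\mathbb V_hV_{h+1}^{\pi^k}](z_h^k).$$

### 2.2 Function Classes and Covering Numbers

The assumptions are those of ZHG, with their regularization $\lambda=1$ and variance floor $\alpha=1/\sqrt{KH}$. We put $\epsilon=\alpha^2/(KL)$; see Remark 4.4.

**Assumption 2.1 (Completeness).** Each $\mathcal F_h$ consists of functions $\mathcal S\times\mathcal A\to[0,L]$, where $L$ is a constant. It contains $\mathcal T_h^1V$ and $\mathcal T_h^2V$ for every $V:\mathcal S\to[0,1]$.

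**Definition 2.2 (Generalized eluder dimension, Agarwal et al., 2023).** Given pairs $z_i$ and numbers $\sigma_i\ge\alpha$ for $i\in[K]$, let

$$\|g\|_k^2=1+\sum_{i<k}\frac{g(z_i)^2}{\sigma_i^2},\qquad D_k(z)=\sup_{g\in\mathcal F_h-\mathcal F_h}\frac{|g(z)|}{\|g\|_k}\le L .$$

Then $\dim_{\alpha,K}(\mathcal F_h)$ is the supremum of $\sum_{k=1}^K\min\{1,D_k(z_k)^2/\sigma_k^2\}$ over all such data. We write $d=H^{-1}\sum_h\dim_{\alpha,K}(\mathcal F_h)$.

**Definition 2.3 (Bonus oracle and covers).** For any data, the bonus oracle returns a function $\bar D_k$ from a fixed class $\mathcal B$, with $D_k\le\bar D_k\le CD_k$ for a constant $C$. The covering number $N(\mathcal G,\epsilon)$ is the least size of a subset of $\mathcal G$ that approximates all of $\mathcal G$ within $\epsilon$ in supremum norm. We set $N=\max_hN(\mathcal F_h,\epsilon)$.

Completeness gives $r_h+t\in\mathcal F_h$ for all $t\in[0,1]$. Hence $L\ge1$, $d\ge1$ and $N\ge1/(2\epsilon)$.

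## 3 Algorithm and Key Techniques

We first recall MQL-UCB and then explain the main idea of our analysis. The parameters are deterministic bonus radii $\hat\beta_k$, auxiliary radii $\beta_k,\tilde\beta_k$ known at the start of episode $k$, and two numbers $A$ and $\gamma$. We write $D_{k,h}$ and $\bar D_{k,h}$ for the functions of Section 2.2 built from $(z_h^i,\bar\sigma_{i,h})_{i<k}$, where $\bar\sigma_{i,h}$ is defined in (3).

### 3.1 Rare Policy Switching

Episode $1$ is an *update*. Episode $k>1$ is an update if, with $\kappa$ the latest earlier update,

$$\sum_{i=\kappa}^{k-1}\bar\sigma_{i,h}^{-2}\,\bar D_{\kappa,h}(z_h^i)^2\ge1\quad\text{for some }h\in[H].\tag{1}$$

Let $\kappa(k)$ be the latest update not after $k$. Between updates, all fitted functions and value estimates are kept unchanged.

### 3.2 Weighted Regression

Define

$$\mathrm{LS}^p_{k,h}(V)\in\operatorname*{argmin}_{f\in\mathcal F_h}\sum_{i<k}\bar\sigma_{i,h}^{-2}\Big(f(z_h^i)-\big(r_h(z_h^i)+V(s_{h+1}^i)\big)^p\Big)^2 .$$

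Start from $Q_{0,h}=1$ and $\check Q_{0,h}=0$. At an update $k$, compute for $h=H,\dots,1$

$$\begin{gathered}\hat f_{k,h}=\mathrm{LS}^1_{k,h}(V_{k,h+1}),\qquad \check f_{k,h}=\mathrm{LS}^1_{k,h}(\check V_{k,h+1}),\qquad \tilde f_{k,h}=\mathrm{LS}^2_{k,h}(V_{k,h+1}),\\ Q_{k,h}=\min\{Q_{k-1,h},\ \hat f_{k,h}+\hat\beta_k\bar D_{k,h}\},\qquad \check Q_{k,h}=\max\{\check Q_{k-1,h},\ \check f_{k,h}-\hat\beta_k\bar D_{k,h}\}.\end{gathered}\tag{2}$$

Here $V_{k,h}(s)=\max_aQ_{k,h}(s,a)$ and $\check V_{k,h}(s)=\max_a\check Q_{k,h}(s,a)$. The Markov policy $\pi_h^k$ is greedy for $Q_{k,h}$.

### 3.3 Variance Estimator

With all functions evaluated at $z_h^k$, set

$$\begin{aligned}E_{k,h}&=(2L\beta_k+\tilde\beta_k)\min\{1,\bar D_{k,h}\},\\ F_{k,h}&=A\min\{1,\ 2\hat f_{k,h}-2\check f_{k,h}+4\beta_k\bar D_{k,h}\},\\ \bar\sigma_{k,h}^2&=\max\{\tilde f_{k,h}-\hat f_{k,h}^2+E_{k,h}+F_{k,h},\ \alpha^2,\ \gamma^2\bar D_{k,h}\}.\end{aligned}\tag{3}$$

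These quantities are determined before $s_{h+1}^k$ is drawn.

### 3.4 Monotonic Value Function

We omit the stage index in this paragraph. By (2), the intervals $[\check V_i,V_i]$ are nested. Earlier analyses use this to control the second term of $V_k=V^*+(V_k-V^*)$. At sample $i$, we instead write

$$V_k=V_i+(V_k-V_i).$$

The first term is random, but it is known before the sample is drawn, so it needs no covering argument. Its variance is what $\tilde f-\hat f^2$ estimates. The second term needs a cover, but it is at most $V_i-\check V_i$ in absolute value. The mean of this width is what $\hat f-\check f$ estimates, and the multiplier $A$ pays for the size of the cover.

## 4 Main Results

Fix $\delta\in(0,1/3)$. Let $\hat\beta=\max_k\hat\beta_k$ and $N_b=N(\mathcal B,\epsilon/\hat\beta)$, and define

$$l=1+\lfloor2C^2dH\rfloor,\qquad \iota=\log\frac{12KH^2LN^2}{\delta},\qquad \Gamma=\iota+l\log(2KNN_b),\qquad \beta=230\sqrt\iota .$$

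Thus $\iota=\tilde O(\log N)$ and $\Gamma=\tilde O(dH\log(NN_b))$. We call the parameters *admissible* if, for some number $\beta'$ and all $k$,

$$\hat\beta_k\ge\beta,\qquad \beta_k,\tilde\beta_k\in[2L\beta,\beta'],\qquad A\ge\Gamma/\iota,\qquad \gamma^2\ge L\Gamma/\sqrt\iota.\tag{4}$$

**Theorem 4.1.** Under Assumption 2.1, MQL-UCB with admissible parameters makes at most $l=O(dH)$ updates. With probability at least $1-3\delta$, we have $\mathrm{Var}_K\le2K+16\log(1/\delta)$ and

$$\mathrm{Regret}(K)=O\Big(\hat\beta\sqrt{dH\,\mathrm{Var}_K}+\hat\beta\,dHM\Big),\qquad M=A(H\hat\beta+\beta')+\gamma^2+\log\frac1\delta .$$

ZHG take $\hat\beta_k^2$ of order $\log(kH/\delta)(1+\log N)$, up to iterated logarithms. Their $\beta_k^2$ and $\tilde\beta_k^2$ have order between $\log(N/\delta)$ and $\Gamma$. Their $A$ has order $l\log(NN_b)$, and their $\gamma^2$ has order $\Gamma$. Since $N\ge1/(2\epsilon)$ gives $\iota=O(\log(N/\delta))$, these choices are admissible when their leading constants are large enough. They yield

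$$\hat\beta=\tilde O\big(\sqrt{\log N}\big),\qquad M=\tilde O\big(\Gamma\sqrt{H^2\log N+\Gamma}\big).$$

Substitution gives their main theorem.

**Corollary 4.2 (Theorem 4.1 of ZHG).** With these parameters, the switching cost is $O(dH)$. With probability at least $1-3\delta$, we have $\mathrm{Var}_K=\tilde O(K)$ and

$$\begin{aligned}\mathrm{Regret}(K)={}&\tilde O\Big(\sqrt{d\log N\cdot H\,\mathrm{Var}_K}\Big)\\&+\tilde O\Big(H^{2.5}d^2\sqrt{\log N}\,\log(NN_b)\sqrt{H\log N+d\log(NN_b)}\Big).\end{aligned}$$

The smallest values allowed by (4) give $\hat\beta M=\tilde O(H\Gamma)$, and hence a better lower-order term.

**Corollary 4.3.** With the smallest admissible parameters, with probability at least $1-3\delta$,

$$\mathrm{Regret}(K)=\tilde O\Big(\sqrt{d\log N\cdot H\,\mathrm{Var}_K}+H^3d^2\log(NN_b)\Big).$$

**Remark 4.4 (Two corrections).** Our statement departs from the printed one in two places. The original proof needs both changes as well.

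1. ZHG print $\epsilon=(KLH)^{-1}$. Their squared radii contain the term $\epsilon kL/\alpha^2$, which then equals $k$, whereas their final computation uses $\hat\beta=\tilde O(\sqrt{\log N})$. Our $\epsilon$ makes this term at most $1$. For parametric classes, this affects only logarithmic factors. For arbitrary classes, Proposition B.1 recovers the printed covering radius by fitting over the cover.
2. Their pseudocode omits the weights in the regression for $\tilde f_{k,h}$, although the proof of their Lemma D.8 bounds its error in the weighted norm. We include the weights. Proposition B.2 shows that the bound is false without them.

We also fix conventions that the original leaves open. The switching threshold is $1$, episode $1$ is an update, and fits are carried forward between updates. In $A$ and $\gamma$, the final number of switches is replaced by its deterministic bound $l$.

## 5 Conclusion and Future Work

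We derived the guarantee of MQL-UCB from one confidence bound, one induction and one quadratic inequality. The remaining lower-order term $dH^2\Gamma$ reflects the cost of covering a minimum of $O(dH)$ functions. Reducing this cost while keeping greedy Markov policies is a natural next step.

## A Additional Related Work

### A.1 Tabular RL

Splitting the noise at $V^*$ and summing variances by the law of total variance are techniques of Azar et al. (2017). Zhang et al. (2020) use learned, predictable reference functions inside a Q-learning algorithm. Our reference is related, but appears only in the analysis. Bounding value gaps by expected future bonuses is familiar from Zanette and Brunskill (2019) and Dann et al. (2019).

### A.2 RL with Linear Function Approximation

Covering the class of value estimates follows Jin et al. (2020). The uncertainty term in (3) comes from Zhou and Gu (2022), and the combination of monotone estimates with rare switching from He et al. (2023). The analysis closest to ours is that of Zhao et al. (2026). Sharp radii for all three regressions, a single concentration event, and the deterministic double induction appear there for linear MDPs. We claim no novelty for these ideas.

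### A.3 RL with General Function Approximation

Agarwal et al. (2023) showed how uncertainty weights bound the martingale increments in nonlinear regression, and we use their observation in Appendix D.1. The algorithm and the switching and covering arguments of Appendix E are due to ZHG. We reprove those arguments in full.

## B Additional Results

The following statements support Remark 4.4. They are proved in Appendix G and are not used for Theorem 4.1.

**Proposition B.1.** If the regressions range over a minimal $\epsilon$-cover of $\mathcal F_h$, then Theorem 4.1 also holds with $\epsilon=(KLH)^{-1}$.

**Proposition B.2.** Use the parameters of Corollary 4.2, but fit $\tilde f_{k,h}$ without weights. For fixed $\delta$ and every large $K$, there is an instance with $H=2$, with $d,\log N,\log N_b=O(\log K)$ and with $\mathrm{Var}_K=1/4$, on which $\mathrm{Regret}(K)=\Omega(K^{1/4})$ with probability at least $1/2$.

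## C Proof of Theorem 4.1

The bound on the number of updates is part of Lemma E.1. That lemma also gives the deterministic inequalities

$$D_{\kappa(k),h}\le\sqrt2\,D_{k,h},\qquad \sum_{k,h}\bar\sigma_{k,h}^{-2}D_{k,h}(z_h^k)^2\le dH.\tag{5}$$

### C.1 High Probability Event

Let $\Delta_{k,h}=[\mathbb P_h(V_{k,h+1}-\check V_{k,h+1})](z_h^k)$. Call the pair $(k,h)$ *valid* if

$$\check V_{k,h+1}\le V_{k,h+1}\qquad\text{and}\qquad\bar\sigma_{k,h}^2\ge[\mathbb V_hV_{k,h+1}](z_h^k)+A\Delta_{k,h}.$$

**Lemma C.1.** With probability at least $1-\delta$, the following holds for all $k$ and $h$. If $(i,h)$ is valid for all $i<k$, and $\check V_{k,h+1}\le V_{k,h+1}$, then

$$\big|\mathrm{LS}^p_{k,h}(V)-\mathcal T_h^pV\big|\le\beta D_{k,h}\qquad\text{for }p\in\{1,2\},\ V\in\{V_{k,h+1},\check V_{k,h+1}\}.$$

### C.2 Optimism and Pessimism

**Lemma C.2.** On the event of Lemma C.1, the following hold for all $k$ and $h$.

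(a) The functions $\hat f_{k,h}$, $\check f_{k,h}$, $\tilde f_{k,h}$ are within $2\beta D_{k,h}$ of $\mathcal T_hV_{k,h+1}$, $\mathcal T_h\check V_{k,h+1}$, $\mathcal T_h^2V_{k,h+1}$, respectively.

(b) We have $\check Q_{k,h}\le Q_h^*\le Q_{k,h}$, and hence $\check V_{k,h}\le V_h^*\le V_{k,h}$.

(c) The pair $(k,h)$ is valid, and

$$\bar\sigma_{k,h}^2\le\alpha^2+[\mathbb V_hV_{k,h+1}](z_h^k)+2A\Delta_{k,h}+O(A\beta'+\gamma^2)\,D_{k,h}(z_h^k).$$

### C.3 Proof of Regret Bound

Let $W_{k,h}$ be the value function of $\pi^k$ when the reward is the uncertainty:

$$W_{k,H+1}=0,\qquad W_{k,h}(s)=D_{k,h}(z)+[\mathbb P_hW_{k,h+1}](z)\quad\text{at }z=(s,\pi_h^k(s)).$$

**Step 1: $W$ bounds every gap.** Work on the event of Lemma C.1, and put $c=2(1+C)$. By (2), (5) and Lemma C.2(a),

$$Q_{k,h}\le\mathcal T_hV_{k,h+1}+c\hat\beta D_{k,h},\qquad \check Q_{k,h}\ge\mathcal T_h\check V_{k,h+1}-c\hat\beta D_{k,h}.\tag{6}$$

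At $z=(s,\pi_h^k(s))$ we have $V_{k,h}(s)=Q_{k,h}(z)$, $\check V_{k,h}(s)\ge\check Q_{k,h}(z)$ and $V_h^{\pi^k}(s)=\mathcal T_hV_{h+1}^{\pi^k}(z)$. Backward induction on $h$ and Lemma C.2(b) therefore give

$$V_h^{\pi^k}-c\hat\beta W_{k,h}\ \le\ \check V_{k,h}\ \le\ V_h^*\ \le\ V_{k,h}\ \le\ V_h^{\pi^k}+c\hat\beta W_{k,h}.\tag{7}$$

In particular, $\Delta_{k,h}\le2c\hat\beta[\mathbb P_hW_{k,h+1}](z_h^k)$. Since $0\le V_{k,h+1}-V_{h+1}^{\pi^k}\le1$, we also have

$$\mathbb V_hV_{k,h+1}\le2\mathbb V_hV_{h+1}^{\pi^k}+2\mathbb P_h(V_{k,h+1}-V_{h+1}^{\pi^k})^2\le2\mathbb V_hV_{h+1}^{\pi^k}+2c\hat\beta\,\mathbb P_hW_{k,h+1}.$$

With all functions evaluated at $z_h^k$, Lemma C.2(c) becomes

$$\bar\sigma_{k,h}^2\le\alpha^2+2\mathbb V_hV_{h+1}^{\pi^k}+O(A\hat\beta)\,\mathbb P_hW_{k,h+1}+O(A\beta'+\gamma^2)\,D_{k,h}.\tag{8}$$

**Step 2: The observed uncertainty bounds $W$.** Define two variables in $[0,HL]$:

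$$Z_k=\sum_hD_{k,h}(z_h^k),\qquad Y_k=\frac12W_{k,1}(s_1^k)+\frac1{2H}\sum_h[\mathbb P_hW_{k,h+1}](z_h^k).$$

Let $\mathbb E_k$ condition on the history through $s_1^k$, which determines $\pi^k$ and every $D_{k,h}$. Then $W_{k,1}(s_1^k)=\mathbb E_kZ_k$, and

$$\mathbb E_k[\mathbb P_hW_{k,h+1}](z_h^k)=\mathbb E_k\sum_{j>h}D_{k,j}(z_j^k)\le\mathbb E_kZ_k.$$

So $\mathbb E_kY_k\le\mathbb E_kZ_k$. The variable $X_k=(Y_k-2Z_k)/(5HL)\le1$ satisfies $X_k^2\le(Y_k+4Z_k)/(25HL)$, and hence

$$\mathbb E_k[X_k+X_k^2]\le\frac{6\,\mathbb E_k[Y_k-Z_k]}{25HL}\le0.$$

By Lemma F.1, with probability at least $1-\delta$,

$$\sum_kY_k\le2\sum_kZ_k+5HL\log\frac1\delta=O(B),\qquad\text{where }B=\sum_kZ_k+H\log\frac e\delta.\tag{9}$$

**Step 3: Solving for $B$.** Summing (8), and using (9) and $KH\alpha^2=1$, gives

$$\sum_{k,h}\bar\sigma_{k,h}^2\le2\,\mathrm{Var}_K+O(MB).$$

By Cauchy–Schwarz and (5), $\sum_kZ_k\le\big(dH\sum_{k,h}\bar\sigma_{k,h}^2\big)^{1/2}$. Thus

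$$B\le H\log(e/\delta)+\sqrt{2dH\,\mathrm{Var}_K}+O\big(\sqrt{dHMB}\big).$$

This is a quadratic inequality in $\sqrt B$, and it yields $B=O(\sqrt{dH\,\mathrm{Var}_K}+dHM)$. By (7) and (9),

$$\mathrm{Regret}(K)\le c\hat\beta\sum_kW_{k,1}(s_1^k)\le2c\hat\beta\sum_kY_k=O(\hat\beta B),$$

which is the claimed regret bound.

**Step 4: The total variance.** Let $m_h^k=\sum_{j<h}r_j(z_j^k)+V_h^{\pi^k}(s_h^k)\in[0,1]$. Given the history through $z_h^k$, the variable $m_{h+1}^k$ has mean $m_h^k$ and variance $v=[\mathbb V_hV_{h+1}^{\pi^k}](z_h^k)$. So

$$X_{k,h}=\tfrac18\big((m_h^k)^2-(m_{h+1}^k)^2\big)$$

has conditional mean $-v/8$ and conditional second moment at most $v/16$. Its sum telescopes within each episode. Lemma F.1 gives, with probability at least $1-\delta$,

$$-K/8\le\sum_{k,h}X_{k,h}\le\log(1/\delta)-\mathrm{Var}_K/16 .$$

A union bound over the three events completes the proof. ∎

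## D Proof of Lemmas in Appendix C

### D.1 Proof of Lemma C.1

Fix $h$ and $p$. Abbreviate $z_i=z_h^i$, $V_i=V_{i,h+1}$, $\check V_i=\check V_{i,h+1}$ and $w_i=\bar\sigma_{i,h}^{-2}$. Let $\mathbb E_i$ condition on the history through $z_i$, and define the noise

$$\eta_i(V)=\big(r_h(z_i)+V(s_{h+1}^i)\big)^p-\mathcal T_h^pV(z_i).$$

For $r\in[0,1]$, the map $v\mapsto(r+v)^p$ sends $[0,1]$ into $[0,4]$ and is $4$-Lipschitz. So for $[0,1]$-valued $V$ and $V'$,

$$|\eta_i(V)|\le4,\qquad|\eta_i(V)-\eta_i(V')|\le8\|V-V'\|_\infty.\tag{10}$$

If $V$ and $V'$ are determined before $s_{h+1}^i$ is drawn, then also

$$\mathbb E_i\,\eta_i(V)^2\le16[\mathbb V_hV](z_i),\qquad\mathbb E_i\big(\eta_i(V)-\eta_i(V')\big)^2\le16[\mathbb P_h(V-V')^2](z_i).\tag{11}$$

**Step 1: Concentration on the nets.** Let $\mathcal G$ be the set of differences of two elements of a minimal $\epsilon$-cover of $\mathcal F_h$, so that $|\mathcal G|\le N^2$. Let $\mathcal V=\mathcal V_{h+1}$ be the net of Lemma E.2. For $U\in\mathcal V$, define the clipped function

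$$U_i=\min\{V_i,\max\{\check V_i,U\}\}.$$

It takes values in $[0,1]$ and is known at the start of episode $i$. Consider the following martingale difference sequences, each paired with a number $x$:

$$\xi_i=\eta_i(V_i)\ \text{ with }x=\iota;\qquad\qquad \xi_i=\eta_i(U_i)-\eta_i(V_i)\ \text{ with }x=\Gamma\quad(U\in\mathcal V).$$

All satisfy $|\xi_i|\le8$. If $(i,h)$ is valid, then $(V_i-U_i)^2\le V_i-\check V_i$. By (11) and $A\ge\Gamma/\iota$, every one of these sequences therefore satisfies

$$w_i\,\mathbb E_i\xi_i^2\le16\iota/x\qquad\text{whenever }(i,h)\text{ is valid}.\tag{12}$$

For each sequence, each $g\in\mathcal G$ and each positive integer $\rho\le3KHL$, put

$$X_i=\frac{x}{8\rho\sqrt\iota}\,w_i\,g(z_i)\,\xi_i\,\mathbb 1\{\|g\|_i\le\rho\}.$$

Then $\mathbb E_iX_i=0$. By (3), $w_i|g(z_i)|\le w_iD_{i,h}(z_i)\|g\|_i\le\|g\|_i/\gamma^2$, so $|X_i|\le\Gamma/(\gamma^2\sqrt\iota)\le1$. By Lemma F.1, except with probability $e^{-x}$,

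$$\sum_{i<k}X_i\le x+\sum_{i<k}\mathbb E_iX_i^2\qquad\text{for all }k.\tag{13}$$

The total failure probability over all $h,p,g,\rho$ and all sequences is at most

$$2H\cdot N^2\cdot3KHL\cdot\big(e^{-\iota}+e^{\Gamma-\iota}e^{-\Gamma}\big)=\delta .$$

The rest of the proof is deterministic on the complementary event. Suppose $(i,h)$ is valid for all $i<k$, and take $\rho=\lceil\|g\|_k\rceil$. Since $1\le\|g\|_k^2\le1+K^2HL^2$, we have $\rho\le3KHL$ and $\rho\le2\|g\|_k$. All indicators with $i<k$ equal $1$, and (12) gives $\sum_{i<k}\mathbb E_iX_i^2\le x/4$. So (13) yields $\sum_{i<k}w_ig(z_i)\xi_i\le10\rho\sqrt\iota$. Adding the bounds for the two kinds of sequence,

$$\sum_{i<k}w_i\,g(z_i)\,\eta_i(U_i)\le40\sqrt\iota\,\|g\|_k\qquad\text{for all }g\in\mathcal G,\ U\in\mathcal V.\tag{14}$$

**Step 2: Rounding.** Let $V$ be as in the lemma, and put $g=\mathrm{LS}^p_{k,h}(V)-\mathcal T_h^pV$. Since $\mathcal T_h^pV\in\mathcal F_h$, optimality of the fit gives

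$$\|g\|_k^2\le1+2\sum_{i<k}w_i\,g(z_i)\,\eta_i(V).\tag{15}$$

Choose $g'\in\mathcal G$ and $U\in\mathcal V$ within $2\epsilon$ of $g$ and $V$, respectively. By monotonicity, $\check V_i\le\check V_k\le V\le V_k\le V_i$ for $i<k$. Clipping thus cannot move $U$ away from $V$, so $\|U_i-V\|_\infty\le2\epsilon$. By (10), at each $z_i$,

$$|g^2-g'^2|\le4L\epsilon,\qquad|g\,\eta_i(V)-g'\eta_i(U_i)|\le24L\epsilon .$$

Moreover, $\sum_{i<k}w_i\le K/\alpha^2=1/(L\epsilon)$. Hence $\|g'\|_k^2\le\|g\|_k^2+4\le5\|g\|_k^2$, and (14) and (15) give

$$\|g\|_k^2\le49+80\sqrt\iota\,\|g'\|_k\le\big(49+80\sqrt{5\iota}\big)\|g\|_k\le\beta\|g\|_k .$$

Finally, $|g|\le\|g\|_kD_{k,h}\le\beta D_{k,h}$ by Definition 2.2. ∎

### D.2 Proof of Lemma C.2

We induct on increasing $k$ and, for fixed $k$, on decreasing $h$. We prove (a) with the smaller bound $\beta D_{\kappa(k),h}$, which suffices by (5). By the induction hypothesis, or trivially if $h=H$, we have $\check V_{k,h+1}\le V_{h+1}^*\le V_{k,h+1}$.

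**Parts (a) and (b).** If $k$ is not an update, both are inherited from $k-1$. If $k$ is an update, the pairs $(i,h)$ with $i<k$ are valid by induction, so Lemma C.1 gives (a). Since $\hat\beta_k\ge\beta$, it follows that

$$\check f_{k,h}-\hat\beta_k\bar D_{k,h}\le\mathcal T_h\check V_{k,h+1}\le Q_h^*\le\mathcal T_hV_{k,h+1}\le\hat f_{k,h}+\hat\beta_k\bar D_{k,h}.$$

Together with $\check Q_{k-1,h}\le Q_h^*\le Q_{k-1,h}$ and (2), this proves (b).

**Part (c).** Evaluate all functions at $z_h^k$ and drop the subscripts $k,h$. By (a), (4) and $\min\{1,\bar D\}\ge D/L$,

$$\big|\tilde f-\hat f^2-\mathbb V_hV_{k,h+1}\big|\le2(1+2L)\beta D\le E,\qquad\big|2\hat f-2\check f-2\Delta\big|\le8\beta D\le4\beta_k\bar D .$$

As $\Delta\in[0,1]$, we obtain

$$\mathbb V_hV_{k,h+1}\le\tilde f-\hat f^2+E\le\mathbb V_hV_{k,h+1}+2E,\qquad A\Delta\le F\le2A\Delta+8A\beta_k\bar D .$$

Inserted in (3), the lower bounds give validity. The upper bounds give the stated estimate, because $E=O(\beta'D)$, $\bar D\le CD$ and $A\ge1$. ∎

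## E Covering Number Argument

### E.1 Rare Switching

**Lemma E.1.** The inequalities (5) hold, and there are at most $l$ updates.

*Proof.* The first inequality is trivial at an update. Otherwise, (1) fails with $\kappa=\kappa(k)$. So for every $h$ and every $g\in\mathcal F_h-\mathcal F_h$,

$$\|g\|_k^2\le\|g\|_\kappa^2\Big(1+\sum_{i=\kappa}^{k-1}\bar\sigma_{i,h}^{-2}D_{\kappa,h}(z_h^i)^2\Big)\le2\|g\|_\kappa^2 .$$

This gives $D_{\kappa,h}\le\sqrt2D_{k,h}$.

Next, $\bar\sigma_{k,h}^{-2}D_{k,h}(z_h^k)^2\le L/\gamma^2\le1$ by (3) and (4). The truncation in Definition 2.2 is therefore inactive, which proves the second inequality.

Finally, let $\kappa<k$ be consecutive updates. By (1) and the first inequality, episodes $\kappa,\dots,k-1$ contribute at least $1/(2C^2)$ to the sum in (5). So there are at most $2C^2dH$ updates after the first. ∎

### E.2 Value Function Class and Its Covering Number

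**Lemma E.2.** For each $h\in[H+1]$, there is a deterministic set $\mathcal V_h$ of size at most $e^{\Gamma-\iota}$ that approximates every $V_{k,h}$ and $\check V_{k,h}$ within $2\epsilon$.

*Proof.* Take $\mathcal V_{H+1}=\{0\}$. For $h\le H$, unroll (2) and repeat terms if necessary. By Lemma E.1, the two functions have the forms

$$\max_a\min\Big\{1,\ \min_{j\le l}(f_j+\hat\beta_{k_j}b_j)(\cdot,a)\Big\},\qquad\max_a\max\Big\{0,\ \max_{j\le l}(f_j-\hat\beta_{k_j}b_j)(\cdot,a)\Big\},$$

with $f_j\in\mathcal F_h$, $b_j\in\mathcal B$ and $k_j\in[K]$. Rounding each $f_j$ and $b_j$ to its cover changes these functions by at most $2\epsilon$. There are at most $2(KNN_b)^l\le e^{\Gamma-\iota}$ rounded functions. ∎

## F Auxiliary Lemma

The following is the standard supermartingale argument behind Freedman's inequality (Freedman, 1975; Beygelzimer et al., 2011).

**Lemma F.1.** Let $(\mathcal H_i)$ be a filtration and write $\mathbb E_i=\mathbb E[\cdot\mid\mathcal H_i]$. Let $X_i\le1$ be bounded and $\mathcal H_{i+1}$-measurable. For $x>0$, with probability at least $1-e^{-x}$,

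$$\sum_{i\le n}X_i\le x+\sum_{i\le n}\mathbb E_i[X_i+X_i^2]\qquad\text{for all }n.$$

*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, we have $\mathbb E_ie^{X_i}\le\exp\mathbb E_i[X_i+X_i^2]$. So $\exp\sum_{i\le n}\big(X_i-\mathbb E_i[X_i+X_i^2]\big)$ is a nonnegative supermartingale starting at $1$. Stop it when it first exceeds $e^x$ and apply Markov's inequality. ∎

## G Proof of Results in Appendix B

### G.1 Proof of Proposition B.1

Only Step 2 of Appendix D.1 uses the value of $\epsilon$ or the optimality of the fit. Choose $f^\circ$ in the cover within $\epsilon$ of $\mathcal T_h^pV$, and let $g'=\mathrm{LS}^p_{k,h}(V)-f^\circ\in\mathcal G$.

Comparing the fit with $f^\circ$ gives (15) for $g'$, with noise $\eta_i(V)+(\mathcal T_h^pV-f^\circ)(z_i)$. This noise is within $17\epsilon$ of $\eta_i(U_i)$. Since $\epsilon^2\sum_iw_i\le1$, Cauchy–Schwarz and (14) give

$$\|g'\|_k^2\le1+(34+80\sqrt\iota)\|g'\|_k.$$

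Hence $\|g\|_k\le\|g'\|_k+1\le36+80\sqrt\iota\le\beta$. ∎

### G.2 Proof of Proposition B.2

**The instance.** Let $\mathcal S=\{0,1\}$, $\mathcal A=\{\mathsf a,\mathsf b\}$, $\theta=K^{-3/4}$ and $\tau=K^{-1/2}/4$.

- At stage 1, state $1$ pays nothing and moves to a uniformly random state. State $0$ stays fixed, and pays $\theta$ for $\mathsf a$ and $0$ for $\mathsf b$.
- At stage 2, state $s$ pays $s$ and stays fixed.
- Episode $1$ starts at state $1$, and all others start at state $0$. Thus $\mathrm{Var}_K=1/4$.

Take $L=4$. Let $\mathcal F_2$ contain all $[0,4]$-valued functions of the state. Let $\mathcal F_1$ contain all $f$ with $f(0,\mathsf a)\in[0,4]$, $f(1,\mathsf a)=f(1,\mathsf b)$ and

$$\big(f(0,\mathsf b),f(1,\mathsf b)\big)\in\mathcal R:=\big\{\big(t,\tfrac{t+t'}2\big):t,t'\in[0,1]\big\}\cup\{(\tau,1)\}.$$

Assumption 2.1 holds. Use the exact oracle, with $\mathcal B$ the class of all $[0,4]$-valued functions. There are four state-action pairs, and $D(z)^{-2}$ is at least $1/16$ plus the total weight at $z$. Hence $d,\log N,\log N_b=O(\log K)$, and all radii, $A$ and $\gamma$ are $\tilde O(1)$. Condition on the first transition leading to state $1$, which has probability $1/2$.

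**Action $\mathsf a$ is learned quickly.** Only the first sample is noisy, and its weight is at most $1$. By (15) and Cauchy–Schwarz, the first-moment errors satisfy $\|g\|_{\kappa(k)}^2\le5$. At stage 2 and at $(0,\mathsf a)$, the second-moment fit is exact on sampled coordinates, while $D_{\kappa(k),h}=4$ on unsampled ones.

The proof of Lemma C.2 therefore still gives (b) and $F_{k,h}\ge0$, and (6) remains true. It also gives (c) at stage 2 and at $(0,\mathsf a)$, where the variance is zero. Over any set of such visits, (c), (5) and Cauchy–Schwarz yield $\sum D=\tilde O(1+\sum\Delta)$.

Put $v_k=V_{k,2}(0)$. At stage 2 we have $\Delta=0$, so (6) gives $\sum_kv_k=\tilde O(1)$. Let $I$ be the set of episodes with $z_1^k=(0,\mathsf a)$. There $\Delta_{k,1}\le v_k$, so (6) gives

$$\sum_{k\in I}\big(Q_{k,1}(0,\mathsf a)-\theta\big)=\tilde O(1).\tag{16}$$

**Action $\mathsf b$ keeps a large bonus.** Suppose $z_1^k=(0,\mathsf b)$ and $v_k^2\le\tau/2$. Since $v_1=1$, the current fit includes the first sample, whose target is $V_{k,2}(1)^2=1$. The point $(\tau,1)$ has unweighted loss at most $K\tau^2=1/16$. Every point of $\mathcal R$ with first coordinate below $\tau$ has loss at least $(1-\tau)^2/4>1/16$. Hence $\tilde f_{k,1}(0,\mathsf b)\ge\tau$.

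First-moment accuracy gives $\hat f_{k,1}(0,\mathsf b)^2\le v_k^2+E_{k,1}$, so $\bar\sigma_{k,1}^2\ge\tau/2$. Only $\tilde O(K^{1/4})$ episodes have $v_k^2>\tau/2$, and each has weight at most $2K$. The total weight at $(0,\mathsf b)$ is thus at most $8K^{3/2}+\tilde O(K^{5/4})$.

Compare two members of $\mathcal F_1$ that agree at $(0,\mathsf a)$ and correspond to $(1,1)$ and $(0,0)$ in $\mathcal R$. For large $K$, they show that $D_{k,1}(0,\mathsf b)\ge\theta/3$ for all $k$. Consequently,

$$Q_{k,1}(0,\mathsf b)\ge\min\{1,\beta\theta/3\}\ge2\theta.$$

Since the policy is greedy, each term of (16) is at least $\theta$, so $\theta|I|=\tilde O(1)$. The regret is $\theta(K-1-|I|)=K^{1/4}-\tilde O(1)$. ∎
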